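\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\Ad}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\curl}{curl}
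\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Boundary control, polynomial moments and flux]{Boundary control of stochastic 2D Navier--Stokes equations: polynomial moments and the role of the flux}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chemetov and Cipriano solved a velocity tracking problem for the stochastic 2D Navier--Stokes equations with Navier-slip boundary control, assuming that the admissible set is compact and that the squared norm of the control has a bounded exponential moment. We replace the second assumption by a polynomial moment, weighted by the exponential of the time-integrated flux through the holes of the domain. For this we assume a $C^3$ boundary, a linear growth bound on the curl of the noise, and a moment of order greater than two for the initial velocity. In a simply connected domain no exponential moment is then needed. An example in an annulus shows that the exponential of the flux cannot be omitted. Compactness is required only for almost sure weak convergence. Under this compactness alone, an optimal control exists whenever some admissible control has finite cost.
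\end{abstract}

\maketitle

\section{Introduction}

This article concerns the control, by injection and suction, of a randomly forced viscous fluid in a bounded connected domain $\OO\subset\mathbb R^2$ with boundary $\Gamma\in C^2$. The velocity $\by$ and the pressure $\pi$ satisfy
\begin{equation}\label{NS}
\left\{
\begin{array}{ll}
d\by=(\nu\Delta\by-(\by\cdot\nabla)\by-\nabla\pi)\,dt+\bG(t,\by)\,d\W_t,\quad \dv\by=0 & \text{in }\OO_T,\\[1mm]
\by\cdot\bn=a,\qquad [2D(\by)\bn+\alpha\by]\cdot\bm\tau=b & \text{on }\Gamma_T,\\[1mm]
\by(0)=\by_0 & \text{in }\OO.
\end{array}\right.
\end{equation}
We write $\OO_T=(0,T)\times\OO$ and $\Gamma_T=(0,T)\times\Gamma$. The constants $\nu,\alpha$ are positive, $D(\by)$ is the symmetric gradient, and $\bn,\bm\tau$ are the outer normal and the tangent. The control is the predictable process $c=(a,b)$, with $\int_\Gamma a\,d\gamma=0$. Given $\by_d\in L_2(\Omega\times\OO_T)$ and $\lambda_1,\lambda_2>0$, its cost is
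\begin{equation}\label{cost}
J(c)=\frac12\,\E\int_{\OO_T}|\by-\by_d|^2\,d\bx\,dt+\frac12\,\E\int_{\Gamma_T}(\lambda_1|a|^2+\lambda_2|b|^2)\,d\gamma\,dt .
\end{equation}
For a set $\Ad$ of admissible controls, we consider the problem
\[
(\mathcal P)\qquad\text{find }c\in\Ad\text{ such that }J(c)=\inf_{\Ad}J<\infty .
\]

Chemetov and Cipriano \cite[Theorem 4.1]{CC} proved that $(\mathcal P)$ is solvable if the data have fourth moments, $\Ad$ is compact in $L_2(\Omega;U)$, and
\begin{equation}\label{old}
\sup_{c\in\Ad}\E\exp\big(4C_0\|c\|_U^2\big)<\infty .
\end{equation}
Here $U$ is the space of control paths recalled in Section \ref{sec2}, and $C_0$ comes from the energy estimate. Fluid that enters the domain carries kinetic energy, and Gronwall's lemma bounds the resulting growth only by $\exp(C\|c\|_U^2)$. Condition \eqref{old} compensates for this factor. It excludes even Gaussian controls of large variance. The later works \cite{CC2}, on optimality conditions for \eqref{NS}, and \cite{PNU}, on Dirichlet controls, use compact sets of controls whose norms have a deterministic bound. Whether the state is integrable without an assumption such as \eqref{old} is left open in \cite[Remark 2.5]{CC2}.

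Our results depend on the topology of $\OO$. Let $\Gamma_1,\dots,\Gamma_L$ be the inner components of $\Gamma$, and put
\[
\Phi_a(t)=\sum_{i=1}^L\Big|\int_{\Gamma_i}a(t)\,d\gamma\Big| .
\]
This flux is zero for every control when $\OO$ is simply connected. Suppose that $\Gamma\in C^3$ and that $\curl\bG$ has linear growth, in the sense of hypothesis (H) below. Suppose also that the initial velocity has a moment of order $r>2$. We prove in Theorem \ref{main} that \eqref{old} can be replaced by
\begin{equation}\label{new}
\sup_{c\in\Ad}\E\Big[(1+\|c\|_U)^{\beta}\exp\Big(C_*\int_0^T\Phi_a\,dt\Big)\Big]<\infty ,
\end{equation}
with an explicit exponent $\beta$. No smallness is imposed on the controls or on the noise, and the viscosity is arbitrary. Theorem \ref{sharp} shows that in an annulus with small friction the exponential factor in \eqref{new} is needed, up to the value of $C_*$.

Theorem \ref{main} also contains two statements that do not use (H). When $\Phi_a=0$, an exponential moment of $\|c\|_U$, instead of $\|c\|_U^2$, is sufficient. When one admissible control is known to have finite cost, no moment is needed; this statement is elementary and includes the theorem of \cite{CC}. In all cases we assume that $\Ad$ is compact for almost sure weak convergence.

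The main step is a bound on the state that is polynomial in $\|c\|_U$ (Theorem \ref{poly}). It combines two classical tools. The first is Hopf's confinement of the boundary data to a thin layer \cite{Hopf}. For tangential data this gives polynomial bounds \cite{MW}, but for flow through the boundary the layer has to be exponentially thin. The second is the maximum principle for the vorticity under the slip condition, used in \cite{CMR,LNP} for impermeable walls and in \cite{Mucha,CA} for permeable ones. We use it to bound the vorticity in $L_q$, $q>2$, \emph{linearly} by the $L_2$ norm of the velocity, with a constant independent of the control and an additive error polynomial in it. The vorticity then cannot concentrate in Hopf's layer, and a polynomially thin layer is enough. Vorticity bounds were used in a related way to improve boundary layer estimates for free-slip convection in \cite{WD}. We are not aware of an earlier polynomial bound for \eqref{NS} in this generality, even for $\bG=0$.

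Section \ref{sec2} fixes the notation and proves two stochastic lemmas. Section \ref{sec3} contains the estimates for the state. The control problem and the example are treated in Section \ref{sec4}.

\section{General setting}\label{sec2}

Let $(\Omega,\mathcal F,\{\mathcal F_t\},\PP)$ satisfy the usual conditions, and let $\W$ be an $\mathbb R^m$-valued Wiener process for this filtration. We write $\|\cdot\|_s$ for the norm of $L_s(\OO)$ and $(\cdot,\cdot)$ for the $L_2$ pairing. We put $\bv^\perp=(-v_2,v_1)$, $\nabla^\perp\psi=(\nabla\psi)^\perp$, $\curl\bv=\partial_1v_2-\partial_2v_1$ and $\dd(\bx)=\operatorname{dist}(\bx,\Gamma)$.

Let $H$ be the space of divergence-free fields in $L_2(\OO)$ with zero normal trace, and let $V=H\cap H^1(\OO)$. By Korn's inequality, the form
\[
(\bv,\bz)_V=2(D\bv,D\bz)+\alpha\int_\Gamma\bv\cdot\bz\,d\gamma
\]
defines on $V$ a norm equivalent to that of $H^1$. Let $A$ be the associated positive self-adjoint operator in $H$. The orthogonal projection $\Pi$ onto $H$ is bounded in $L_4$ and in $H^1$. We use the standard inequalities
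\begin{equation}\label{ineq}
\|\bv\|_4^2\le C\|\bv\|_2\|\bv\|_{H^1},\qquad
\|\bz\|_{W^1_s}\le C(\|\curl\bz\|_s+\|\bz\|_2),
\end{equation}
for $\bv\in H^1$ and for $\bz\in H$ with $\curl\bz\in L_s$, $2\le s<\infty$. If $\Gamma\in C^3$, then $D(A)\subset H^2(\OO)$. Its elements satisfy the homogeneous slip condition, which implies (see \cite{CMR})
\begin{equation}\label{bdry}
|\curl\bv|\le C|\bv|\quad\text{on }\Gamma,\qquad\bv\in D(A).
\end{equation}

For $2\le s<\infty$, let $E_s$ be the space of pairs $(a,b)\in W_s^{1-1/s}(\Gamma)\times W_s^{-1/s}(\Gamma)$ with $\int_\Gamma a\,d\gamma=0$. Fix $p\in(2,\infty)$. As in \cite{CC}, the space $U$ is defined by the norm
\[
\|c\|_U^2=\int_0^Th^2\,dt,\qquad h(t)=\|c(t)\|_{E_p}+\|\partial_tc(t)\|_{E_2}+\|b(t)\|_{L_2(\Gamma)} .
\]
It embeds in $C([0,T];E_2)$. A \emph{control} is a predictable process with paths in $U$. We set
\[
q=\frac{4p}{p+2}\in(2,4),\qquad\kappa=\frac{4p}{p-2}>4,
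\]
so that
\begin{equation}\label{exps}
\frac1q-\frac1p=\frac12-\frac1q=\frac1\kappa .
\end{equation}

The coefficient $\bG:[0,T]\times L_2(\OO)\to H^m$ is always assumed to be Borel, with
\begin{equation}\label{G}
\|\bG(t,\bv)-\bG(t,\bz)\|_2\le K\|\bv-\bz\|_2,\qquad\|\bG(t,\bv)\|_2\le K(1+\|\bv\|_2).
\end{equation}
The following additional hypothesis is used only where it is stated.

\medskip
\noindent\textbf{(H)} $\Gamma\in C^3$, and $\|\curl\bG(t,\bv)\|_s\le K(1+\|\bv\|_{W_s^1})$ for $s\in\{2,q\}$ and $\bv\in W^1_s(\OO)$.
\medskip

The bound in (H) holds for $G^k(t,\bv)=\Pi[g_k(\cdot,\bv(\cdot))]$ with $g_k$ Lipschitz on $\overline\OO\times\mathbb R^2$, and in particular for linear multiplicative noise. It also holds for $G^k(t,\bv)=g_k(\bv)\mathbf e_k$, where $g_k$ is a Lipschitz functional on $L_2$ and $\mathbf e_k\in H\cap W^1_q$.

Constants $C$ may depend on $\OO,T,\nu,\alpha,p,m,K$ and on the order of the moment being estimated. They do not depend on the control or on the initial velocity. For a continuous semimartingale $X$, the notation $dX\le g\,dt+dM$ means that $M$ is its local martingale part and that $X-M-\int g\,dt$ is nonincreasing.

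We recall Lenglart's inequality. Suppose that $0\le X\le Q+M$, where $Q\ge0$ is continuous, adapted and nondecreasing, and $M$ is a continuous local martingale with $M(0)=0$. Then
\begin{equation}\label{leng}
\PP\big(\sup_{t\le T}X(t)>R\big)\le\delta/R+\PP\big(Q(T)\ge\delta\big),\qquad R,\delta>0 .
\end{equation}

The next lemma is a Gronwall inequality involving the running maximum. See \cite{RS} for results of this kind.

\begin{lemma}\label{gron}
Let $\tau_1\le\tau_2\le T$ be stopping times and let $X\ge1$ be a continuous semimartingale on $[\tau_1,\tau_2]$. Put $X^*(t)=\sup_{[\tau_1,t]}X$. Suppose that
\begin{equation}\label{gr}
dX\le fX^*\,dt+dM,\qquad d\langle M\rangle\le f(X^*)^2\,dt,
\end{equation}
where $f\ge0$ is predictable with integrable paths. Then, for $k\ge1$,
\[
\E\Big[\exp\Big(-3k^2\int_{\tau_1}^{\tau_2}f\,dt\Big)X^*(\tau_2)^k\,\Big|\,\mathcal F_{\tau_1}\Big]\le2X(\tau_1)^k .
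\]
\end{lemma}

\begin{proof}
For $0<x\le z$ let $\Psi(x,z)=z^k+x^{2k}z^{-k}$. Then
\[
\Psi\ge z^k,\qquad0\le\Psi_x\le2kz^{k-1},\qquad\Psi_{xx}\le2k(2k-1)z^{k-2},\qquad\Psi_z(z,z)=0 .
\]
Since $X^*$ increases only when $X=X^*$, the term in $dX^*$ disappears from It\^o's formula for $\Psi(X,X^*)$. The drift is therefore at most $(2k^2+k)f\Psi$. Hence $\exp(-3k^2\int_{\tau_1}^tf)\Psi(X,X^*)$ is a nonnegative local supermartingale starting from $2X(\tau_1)^k$, and Fatou's lemma applies.
\end{proof}

We also need an estimate for transport-diffusion equations that does not depend on the drift.

\begin{lemma}\label{scalar}
Let $\by$ be adapted and divergence free, with paths in $C([0,T];L_4)$. Let $\bF$ and $g=(g^1,\dots,g^m)$ be predictable, with paths in $L_2(0,T;L_q)$. Suppose that $\zeta$ is adapted, has paths in $C([0,T];L_2)\cap L_2(0,T;H^1)$, and solves
\begin{equation}\label{td}
d\zeta=\dv(\nu\nabla\zeta-\zeta\by+\bF)\,dt+g\,d\W_t\quad\text{in }H^{-1}(\OO),\qquad\zeta(0)=0 .
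\end{equation}
Then there is a continuous semimartingale $Y\ge1$, with $Y(0)=1$, such that
\begin{gather}
\|\zeta(t)\|_q\le Y(t)^{1/2}+C\|\zeta\|_{L_\infty((0,t)\times\Gamma)},\label{Y1}\\
dY\le C(\|\bF\|_q^2+\|g\|_q^2)\,dt+dM,\qquad d\langle M\rangle\le CY\|g\|_q^2\,dt .\label{Y2}
\end{gather}
The constant $C$ does not depend on $\by$.
\end{lemma}

\begin{proof}
Let $\zeta_0\in C([0,T];L_2)\cap L_2(0,T;H^1_0)$ solve \eqref{td} with zero boundary values. It is obtained by subtracting the stochastic heat convolution and solving pathwise, since the form $\nu(\nabla\zeta,\nabla\varphi)-(\zeta\by,\nabla\varphi)$ is bounded and coercive on $H_0^1$.

The difference $\zeta_1=\zeta-\zeta_0$ solves $\partial_t\zeta_1=\dv(\nu\nabla\zeta_1-\zeta_1\by)$ with $\zeta_1(0)=0$. Suppose that $k=\|\zeta\|_{L_\infty((0,t)\times\Gamma)}$ is finite, and test this equation on $(0,t)$ with $(\pm\zeta_1-k)_+\in H_0^1$. The transport term vanishes, and we obtain $\|\zeta_1(t)\|_\infty\le k$. Thus \eqref{Y1} holds with $Y=(1+\|\zeta_0\|_q^q)^{2/q}$.

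To prove \eqref{Y2}, define $\phi_n$ by $\phi_n(0)=\phi_n'(0)=0$ and $\phi_n''(s)=q(q-1)(|s|\wedge n)^{q-2}$. Put $I_n=\int_\OO\phi_n(\zeta_0)$ and $D_n=\int_\OO\phi_n''(\zeta_0)|\nabla\zeta_0|^2$. It\^o's formula holds for such integrals of $C^2$ functions with bounded second derivative \cite{DMS}. The transport term again vanishes, so
\[
dI_n+\nu D_n\,dt=\int_\OO\phi_n''(\zeta_0)\big(\tfrac12|g|^2-\bF\cdot\nabla\zeta_0\big)\,d\bx\,dt+(\phi_n'(\zeta_0),g)\,d\W_t .
\]
Since $(|s|\wedge n)^q\le\phi_n(s)$, the first integral on the right is at most $\frac\nu2D_n+CI_n^{1-2/q}(\|\bF\|_q^2+\|g\|_q^2)$. By concavity, $Y_n=(1+I_n)^{2/q}$ satisfies
\begin{equation}\label{Yn}
dY_n+\frac\nu q(1+I_n)^{2/q-1}D_n\,dt\le C(\|\bF\|_q^2+\|g\|_q^2)\,dt+dM_n .
\end{equation}
By \eqref{leng}, $\sup_tI_n$ and $\int_0^TD_n\,dt$ are bounded in probability. They increase with $n$, so their limits are finite almost surely. Dominated convergence now gives the same It\^o formula, and hence \eqref{Yn}, with $|s|^q$ in place of $\phi_n$. Finally,
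\[
d\langle M\rangle\le C(1+\|\zeta_0\|_q^q)^{4/q-2}\|\zeta_0\|_q^{2q-2}\|g\|_q^2\,dt\le CY\|g\|_q^2\,dt .\qedhere
\]
\end{proof}

\section{State equation}\label{sec3}

We lift the boundary data as in \cite{CC}. For $c\in E_2$, let $\ba\in H^1(\OO)$ be the solution of the Stokes problem
\[
\dv\ba=0,\qquad\ba\cdot\bn=a,\qquad(\ba,\bphi)_V=\langle b,\bphi\cdot\bm\tau\rangle\quad\text{for all }\bphi\in V .
\]

\begin{lemma}\label{lift}
For $c\in U$, the function $\theta=\curl\ba$ is harmonic in $\OO$, and
\begin{equation}\label{la}
\|\ba\|_{H^1}\le C\|c\|_{E_2},\qquad\|\ba\|_{W^1_p}+\|\partial_t\ba\|_{H^1}\le Ch .
\end{equation}
The linear map $c\mapsto\ba$ is compact from $U$ to $L_2(0,T;H^1)\cap C([0,T];L_4)$.
\end{lemma}

\begin{proof}
The Stokes estimate $\|\ba\|_{W_s^1}\le C\|c\|_{E_s}$, for $s\in\{2,p\}$, is contained in the proof of \cite[Lemma 3.1]{CC}. Applied to $c$ and $\partial_tc$, it gives \eqref{la}. Testing with $\nabla^\perp\psi$, $\psi\in C_c^\infty(\OO)$, gives $\Delta\theta=0$. The embeddings $E_p\subset E_2$ and $H^1\subset L_4$ are compact, so the last assertion follows from the Aubin--Lions and Arzel\`a--Ascoli theorems.
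\end{proof}

Recall that $(\by\cdot\nabla)\by=\frac12\nabla|\by|^2+(\curl\by)\by^\perp$. With this identity, \cite[Definition 3.2]{CC} takes the following form.

\begin{definition}
Let $c$ be a control and let $\bu_0$ be an $\mathcal F_0$-measurable $H$-valued random variable. A solution of \eqref{NS} with $\by_0=\bu_0+\ba(0)$ is a process $\by=\bu+\ba$, where $\bu$ is adapted, has paths in $C([0,T];H)\cap L_2(0,T;V)$, and satisfies in $V'$
\begin{equation}\label{eq}
d\bu+\nu A\bu\,dt=-\Pi\big[(\curl\by)\by^\perp+\partial_t\ba\big]\,dt+\bG(t,\by)\,d\W_t,\qquad\bu(0)=\bu_0 .
\end{equation}
\end{definition}

No moments are needed for well-posedness.

\begin{theorem}\label{wp}
For every $c$ and $\bu_0$ there is a unique solution $\by$. Suppose that, almost surely, $c_n\rightharpoonup c$ in $U$ and $\bu_{0,n}\to\bu_0$ in $H$. Then $\by_n\to\by$ in probability in $C([0,T];L_2)\cap L_2(0,T;H^1)$.
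\end{theorem}

\begin{proof}
Put $\bz=\Pi\by$ and $\bg=\ba-\Pi\ba$. Then $\by=\bz+\bg$ and $\curl\bg=0$, and \eqref{eq} is equivalent to
\begin{equation}\label{eqz}
d\bz=\mathcal B(t,\bz)\,dt+\bG(t,\bz+\bg)\,d\W_t,\qquad\bz(0)=\bu_0+\Pi\ba(0),
\end{equation}
where $\mathcal B(t,\bz)=-\nu A(\bz-\Pi\ba)-\Pi[(\curl\bz)(\bz+\bg)^\perp]$. Since $((\curl\bz)\bz^\perp,\bphi)=-((\bz\cdot\nabla)\bphi,\bz)$ for $\bz,\bphi\in V$, we have
\begin{equation}\label{growth}
\|\mathcal B(t,\bz)\|_{V'}\le C(1+\|\bz\|_2+\|\ba\|_{H^1})(1+\|\bz\|_V).
\end{equation}
So the drift of a solution lies in $L_2(0,T;V')$, and It\^o's formula for the squared norm is available.

\emph{Step 1. Stability and uniqueness.} Let $\bw=\bz_n-\bz$, $\widehat\ba=\ba_n-\ba$ and $\widehat\bg=\bg_n-\bg$. As $\bw^\perp\cdot\bw=0$, the difference of the convective terms, paired with $\bw$, equals
\[
\big((\curl\bw)(\by+\widehat\bg)^\perp+(\curl\by)\widehat\bg^\perp,\bw\big).
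\]
By \eqref{ineq}, \eqref{G} and Young's inequality,
\begin{equation}\label{diff}
d\|\bw\|_2^2+\nu\|\bw\|_V^2\,dt\le(f_n\|\bw\|_2^2+g_n)\,dt+dM,
\end{equation}
where
\[
f_n=C(1+\|\by\|_4^4+\|\widehat\ba\|_4^4),\qquad g_n=C(\|\widehat\ba\|_{H^1}^2+\|\by\|_{H^1}^2\|\widehat\ba\|_4^2).
\]
By Lemma \ref{lift}, almost surely $\sup_n\int_0^Tf_n\,dt<\infty$ and $\|\bw(0)\|_2^2+\int_0^Tg_n\,dt\to0$. Multiplying \eqref{diff} by $\exp(-\int_0^tf_n)$ and applying \eqref{leng} gives the convergence. The same computation gives uniqueness, also up to a stopping time.

\emph{Step 2. Existence.} Suppose first that $\bz(0)$ is bounded in $H$ and that $\ba$ in \eqref{eqz} is any progressively measurable process bounded in $H^1$. Then $\mathcal B$ is hemicontinuous and has the growth \eqref{growth}. By the computation in Step 1,
\[
2\langle\mathcal B(t,\bz')-\mathcal B(t,\bz),\bz'-\bz\rangle\le C'(1+\|\bz\|_2^2\|\bz\|_V^2)\|\bz'-\bz\|_2^2,
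\]
and $2\langle\mathcal B(t,\bz),\bz\rangle\le-\nu\|\bz\|_V^2+C'(1+\|\bz\|_2^2)$, with $C'$ depending on the bound for $\ba$. Under these conditions and \eqref{G}, the theorem on locally monotone equations \cite[Theorem 5.1.3]{LR} provides a solution of \eqref{eqz}.

In general, let $\sigma_n$ be the first time at which $\|\bu_0\|_2+\|\ba(t)\|_{H^1}\ge n$, with $\inf\emptyset=\infty$. Solve \eqref{eqz} with $\ba1_{\{t<\sigma_n\}}$ and $\bz(0)1_{\{\sigma_n>0\}}$. These solutions are consistent by uniqueness, and almost surely $\sigma_n=\infty$ for large $n$.
\end{proof}

We turn to moment estimates. Put $\mathcal N(t)=\|c(0)\|_{E_2}+(\int_0^th^2)^{1/2}$. For a number $N\ge1$, define
\[
\Omega_N=\{\mathcal N(0)<N\}\in\mathcal F_0,\qquad\tau_N=\inf\{t:\mathcal N(t)\ge N\}\wedge T,\qquad f_N=1+h^2/N^2 .
\]
In the rest of this section, pathwise inequalities involving $N$ are understood on $\Omega_N$ for $t\le\tau_N$, and \emph{their constants do not depend on $N$}. In particular,
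\begin{equation}\label{loc}
\|\ba\|_{H^1}\le CN,\qquad\int_0^{\tau_N}f_N\,dt\le T+1 .
\end{equation}
To remove the localization, we use the partition of $\Omega$ into the events
\[
\Omega^j=\{2^{j-1}\le1+\mathcal N(T)<2^j\},\qquad j\ge1 .
\]
For $N=2^j$ we have
\begin{equation}\label{dyadic}
\Omega^j\subset\Omega_N,\qquad\tau_N=T\quad\text{and}\quad N\le C(1+\|c\|_U)\quad\text{on }\Omega^j .
\end{equation}

Choose a point $\bx_i$ in the hole bounded by $\Gamma_i$, and let
\[
\bk(t,\bx)=-\frac1{2\pi}\sum_{i=1}^L\Big(\int_{\Gamma_i}a(t)\,d\gamma\Big)\nabla\log|\bx-\bx_i| .
\]
The divergence-free field $\ba-\bk$ has zero flux through each component of $\Gamma$. Hence $\ba-\bk=\nabla^\perp\psi$ for a unique $\psi$ of mean zero, and
\begin{equation}\label{psi}
\|\bk\|_{C^1}\le C\Phi_a\le CN,\qquad\|\psi\|_{H^2}\le CN,\qquad\|\partial_t\bk\|_2+\|\partial_t\psi\|_{H^2}\le Ch .
\end{equation}

\begin{lemma}\label{energy}
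Let $\chi\in C^2(\overline\OO)$ be equal to $1$ near $\Gamma$. Put
\[
\bw=\by-\bk-\nabla^\perp(\chi\psi),\qquad B=N\|\chi\|_{H^2},\qquad I_\chi=\int_\OO(\curl\by)\,\by\cdot\nabla(\chi\psi)\,d\bx .
\]
Then $\|\bw-\bu\|_V+\|\bw-\by\|_2\le CB$, and
\begin{equation}\label{en}
d\|\bw\|_2^2+\nu\|\bu\|_V^2\,dt\le\big[Cf_N(B^2+\|\bw\|_2^2)+C\Phi_a\|\by\|_{H^1}^2+2I_\chi\big]\,dt+dM,
\end{equation}
with $d\langle M\rangle\le C(B^2+\|\bw\|_2^2)^2\,dt$.
\end{lemma}

\begin{proof}
The field $\ba_\chi=\bk+\nabla^\perp(\chi\psi)$ is divergence free and equals $\ba$ near $\Gamma$. Thus $\bw-\bu=\ba-\ba_\chi\in V$. Since $H^2(\OO)$ is an algebra contained in $C(\overline\OO)$, we have $N\le CB$, $\|\ba_\chi\|_{H^1}\le CB$ and $\|\partial_t\ba_\chi\|_2\le CBh/N$. From \eqref{eq} and $\by^\perp\cdot\bw=-\by^\perp\cdot\ba_\chi$ we obtain
\begin{align*}
d\|\bw\|_2^2={}&\big[-2\nu(\bu,\bw)_V+2((\curl\by)\by^\perp,\ba_\chi)-2(\partial_t\ba_\chi,\bw)+\|\bG(t,\by)\|_2^2\big]\,dt\\
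&+2(\bG(t,\by),\bw)\,d\W_t .
\end{align*}
The first term in the bracket is at most $-\nu\|\bu\|_V^2+\nu\|\bw-\bu\|_V^2$. The second equals $2I_\chi+2((\curl\by)\by^\perp,\bk)$. The conclusion follows from \eqref{psi} and \eqref{G}.
\end{proof}

Fix a smooth function $\chi_*:[0,\infty)\to[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Fix also $\delta_0\in(0,1)$ such that $\{\dd\le2\delta_0\}$ is a tubular neighbourhood of $\Gamma$. Although $\bu$ does not vanish on $\Gamma$, its component $\bu\cdot\nabla\dd$ does. We first record what Hopf's logarithmic cut-off gives.

\begin{proposition}\label{hopf}
For $r\ge2$ there is a constant $C_r$ such that, for every control with $\Phi_a=0$,
\[
\E\Big[e^{-C_r\|c\|_U}\sup_{t\le T}\|\by(t)\|_2^r\Big]\le C\,\E(1+\|\bu_0\|_2)^r .
\]
\end{proposition}

\begin{proof}
Take $\chi=\chi_*(2\dd^\varepsilon)$ with $\varepsilon=\varepsilon_0/N$ and $\varepsilon_0$ small. Then $|\nabla\chi|\le C\varepsilon/\dd$, $\|\chi\|_6\le C\varepsilon$ and $\|\chi\|_{C^2}\le Ce^{C/\varepsilon}$. Hardy's inequality for $\bu\cdot\nabla\dd$ gives
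\[
\|\bu\cdot\nabla(\chi\psi)\|_2\le\|\chi\|_6\|\bu\|_6\|\nabla\psi\|_6+\|\psi\|_\infty\|\bu\cdot\nabla\chi\|_2\le C\varepsilon_0\|\bu\|_V .
\]
Therefore $|I_\chi|\le C(\|\bu\|_V+N)(\varepsilon_0\|\bu\|_V+N^2e^{C/\varepsilon})$. Fixing $\varepsilon_0$ small and then $C'$ large, we get $2I_\chi\le\nu\|\bu\|_V^2+e^{C'N}$ and $B^2\le e^{C'N}$. By \eqref{en}, $X=e^{C'N}+\|\bw\|_2^2$ satisfies \eqref{gr} with $f=Cf_N$. Lemma \ref{gron} and \eqref{loc} yield
\[
\E\big[1_{\Omega_N}\sup_{t\le\tau_N}\|\by\|_2^r\big]\le Ce^{rC'N/2}\,\E(1+\|\bu_0\|_2)^r .
\]
Multiply by $e^{-rC'N}$, sum over $N=2^j$, and use \eqref{dyadic}.
\end{proof}

To obtain a polynomial bound we work with the vorticity. The next lemma is only qualitative and serves to justify the computations.

\begin{lemma}\label{reg}
Assume {\rm(H)} and let $\bu_0\in D(A)$ almost surely. Then the paths of $\bu$ belong to $C([0,T];V)\cap L_2(0,T;D(A))\cap C([0,T]\times\overline\OO)$.
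\end{lemma}

\begin{proof}
By (H) and \eqref{ineq}, $\bG(\cdot,\by)\in L_2(0,T;V^m)$. Hence the stochastic convolution $\bz(t)=\int_0^te^{-\nu(t-s)A}\bG(s,\by)\,d\W_s$ has paths in $\mathcal X=C([0,T];V)\cap L_2(0,T;D(A))$. Put $\mathcal L\bv=\Pi[(\curl\bv)\by^\perp+\theta\bv^\perp]$. Pathwise, $\bv=\bu-\bz$ solves the linear problem
\[
\partial_t\bv+\nu A\bv+\mathcal L\bv=-\mathcal L\bz-\Pi[\theta\ba^\perp+\partial_t\ba],\qquad\bv(0)=\bu_0 .
\]
With $k=C(\|\by\|_4+\|\ba\|_{H^1})\in L_4(0,T)$, we have
\[
\|\mathcal L\bv\|_2\le k\|\bv\|_V^{1/2}\|A\bv\|_2^{1/2},\qquad|(\mathcal L\bv,\bv)|\le k\|\bv\|_2^{1/2}\|\bv\|_V^{3/2} .
\]
Moreover, \eqref{exps} and \eqref{la} give
\[
\|\ba\|_\infty\le C\|\ba\|_{W_q^1}\le Ch^{1/2}\|\ba\|_{H^1}^{1/2}\in L_4(0,T).
\]
So the right-hand side of the linear problem lies in $L_2(0,T;H)$. Galerkin's method, with the first bound on $\mathcal L$, gives a solution in $\mathcal X$. The second bound gives uniqueness in $L_\infty(0,T;H)\cap L_2(0,T;V)$. Here the energy identity is valid because this class lies in $L_4(\OO_T)$, while $(\curl\bv)\by^\perp+\theta\bv^\perp\in L_{4/3}(\OO_T)$. Thus $\bu\in\mathcal X$.

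It follows that $\curl\by\in L_\infty(0,T;L_2)$ and $\by\in L_4(0,T;L_\infty)$. The three terms on the right of \eqref{eq} therefore have coefficients in $L_4(0,T;H)$, $L_2(0,T;V)$ and $L_\infty(0,T;V^m)$, respectively. The mild formulation, with the factorization method for the stochastic term \cite[Chapter 5]{DZ}, gives $\bu\in C([0,T];D(A^{5/8}))$. Finally, $D(A^{5/8})\subset H^{5/4}(\OO)\subset C(\overline\OO)$.
\end{proof}

Since the final estimate should involve only $\|\bu_0\|_2$, we introduce the time cut-off
\[
\eta(t)=\min\{t/t_0,1\},\qquad t_0=TN^{-4},
\]
and we put $Z(t)=\eta(t)\|\bu(t)\|_{W_q^1}$.

\begin{lemma}\label{vort}
Under the assumptions of Lemma \ref{reg}, there is a continuous semimartingale $Y\ge1$, with $Y(0)=1$, such that
\begin{gather}
Z(t)^2\le C\sup_{s\le t}\big(Y(s)+\|\bu(s)\|_2^2+N^{2\kappa}\big),\label{Z}\\
dY\le C\big[f_N(Z^2+N^{2\kappa})+(\eta')^2(\|\bu\|_V^2+N^2)\big]\,dt+dM,\label{dY}
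\end{gather}
and $d\langle M\rangle\le Cf_NY(Z^2+N^{2\kappa})\,dt$.
\end{lemma}

\begin{proof}
\emph{Step 1. Splitting the vorticity of the lifting.} Let $\delta=\delta_0N^{-\kappa}$, and write
\[
\theta=\theta_0+\theta_1,\qquad\theta_0=\chi_*(\dd/\delta)\,\theta .
\]
The support of $\theta_0$ has area at most $C\delta$. H\"older's inequality and \eqref{exps} give
\begin{equation}\label{t0}
\|\theta_0\|_q\le C\delta^{1/\kappa}\|\theta\|_p\le Ch/N,\qquad\|\theta_0\ba\|_q\le\|\theta\|_p\|\ba\|_\kappa\le CNh .
\end{equation}
Since $\theta$ is harmonic, the interior estimates on the balls $B(\bx,\dd(\bx)/2)$ give $\|\dd\,\theta\|_\infty\le C\|\theta\|_2$ and, after integration, $\|\dd\,\nabla\theta\|_p\le C\|\theta\|_p$. The function $\theta_1$ vanishes where $\dd\le\delta/2$. Therefore
\begin{equation}\label{t1}
\begin{gathered}
\|\theta_1\|_q\le\|\theta_1\|_\infty^{2/\kappa}\|\theta_1\|_2^{2/q}\le C\delta^{-2/\kappa}N\le CN^3,\\
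\|\nabla\theta_1\|_q\le C\|\theta\|_p\|\dd^{-1}\|_{L_\kappa(\{\dd\ge\delta/2\})}\le Ch\,\delta^{1/\kappa-1}\le ChN^{\kappa-1}.
\end{gathered}
\end{equation}

\emph{Step 2. The vorticity equation.} Test \eqref{eq} with $\nabla^\perp\varphi$, $\varphi\in C_c^\infty(\OO)$, and use $\Delta\theta=0$. This shows that $\xi=\curl\by$ satisfies
\[
d\xi=\dv(\nu\nabla\xi-\xi\by)\,dt+\curl\bG(t,\by)\,d\W_t
\]
in the sense of distributions. Put
\[
\zeta=\eta(\xi-\theta_0)=\eta(\curl\bu+\theta_1).
\]
By Lemma \ref{reg}, $\zeta\in C([0,T];L_2)\cap L_2(0,T;H^1)$. Let $\mathcal R=\nabla\Delta_D^{-1}$, where $\Delta_D$ is the Dirichlet Laplacian. This is a right inverse of the divergence, bounded from $L_2$ to $L_q$. Since $\Delta\theta_0=-\Delta\theta_1$, the function $\zeta$ solves \eqref{td} with $g=\eta\curl\bG(t,\by)$ and
\[
\bF=-\eta\theta_0(\bu+\ba)-\nu\eta\nabla\theta_1+\mathcal R\big[\eta'(\curl\bu+\theta_1)-\eta\,\partial_t\theta_0\big].
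\]
We have $\|\eta\bu\|_\infty\le CZ$, $\|\theta_1\|_2\le CN$ and $\|\partial_t\theta_0\|_2\le Ch$. Hence \eqref{t0}, \eqref{t1} and (H) give
\[
\|\bF\|_q\le C\frac hN(Z+N^\kappa)+C\eta'(\|\bu\|_V+N),\qquad\|g\|_q\le C(1+Z+h).
\]
Both bounds are square integrable in time, since $D(A)\subset W^1_q$. Lemma \ref{scalar} now provides $Y$, and \eqref{Y2} gives \eqref{dY} and the bound for $\langle M\rangle$.

\emph{Step 3. The boundary values.} Let $S(t)=\sup_{s\le t}\|\eta(s)\bu(s)\|_\infty$, which is finite by Lemma \ref{reg}. As $\theta_1$ vanishes near $\Gamma$, \eqref{bdry} gives $|\zeta|\le CS(t)$ on $(0,t)\times\Gamma$. From \eqref{ineq}, \eqref{Y1} and \eqref{t1} we get
\[
Z(t)\le C\big(Y(t)^{1/2}+S(t)+N^3+\|\bu(t)\|_2\big).
\]
The embedding $W_q^1\subset C(\overline\OO)$ is compact. Thus, for every $\epsilon>0$,
\[
S(t)\le\epsilon\sup_{s\le t}Z(s)+C_\epsilon\sup_{s\le t}\|\bu(s)\|_2 .
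\]
Choosing $\epsilon$ small, independently of $N$, we obtain \eqref{Z}.
\end{proof}

We can now prove the main estimate.

\begin{theorem}\label{poly}
Assume {\rm(H)} and let $r\ge2$. There is a constant $C_r$ such that, for every $\epsilon>0$, every control $c$ and every $\bu_0$,
\begin{multline}\label{mainest}
\E\Big[(1+\|c\|_U)^{-r\kappa-\epsilon}\,e^{-C_r\int_0^T\Phi_a\,dt}\sup_{0<t\le T}\big(\|\by(t)\|_2+t\|\bu(t)\|_{W_q^1}\big)^r\Big]\\
\le C_\epsilon\,\E(1+\|\bu_0\|_2)^r .
\end{multline}
\end{theorem}

\begin{proof}
We may assume that $\bu_0\in D(A)$. Indeed, the general case follows by projecting $\bu_0$ onto the first $n$ eigenfunctions of $A$ and using Theorem \ref{wp}, the lower semicontinuity of the $W^1_q$ norm and Fatou's lemma. Fix $N$ and put $\sigma=t_0\wedge\tau_N$.

\emph{Step 1. The initial interval $[0,\sigma]$.} By \eqref{ineq} and \eqref{loc},
\begin{align*}
|((\curl\by)\by^\perp,\bu)|=|((\curl\by)\ba^\perp,\bu)|&\le CN(\|\bu\|_V+N)\|\bu\|_2^{1/2}\|\bu\|_V^{1/2}\\
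&\le\tfrac\nu2\|\bu\|_V^2+CN^4(1+\|\bu\|_2^2).
\end{align*}
Also $|(\partial_t\ba,\bu)|\le C(f_N+N^2\|\bu\|_2^2)$ and $\|\bG(t,\by)\|_2^2\le C(N^2+\|\bu\|_2^2)$. Hence
\[
d\|\bu\|_2^2+\nu\|\bu\|_V^2\,dt\le C(N^4+f_N)(1+\|\bu\|_2^2)\,dt+dM,
\]
with $d\langle M\rangle\le CN^2(1+\|\bu\|_2^2)^2\,dt$. Consider
\[
X_1=Y+C_1N^{2\kappa}(1+\|\bu\|_2^2),\qquad C_1\ge1 .
\]
We have $(\eta')^2\le T^{-2}N^{2\kappa}$, because $\kappa>4$. For $C_1$ large, the viscous term therefore absorbs the term $(\eta')^2\|\bu\|_V^2$ in \eqref{dY}. By \eqref{Z}, $Z^2\le CX_1^*$. So $X_1$ satisfies \eqref{gr} with $f=C(N^4+f_N)$. The integral of $f$ over $[0,\sigma]$ is bounded independently of $N$, by the choice of $t_0$. Lemma \ref{gron} gives
\begin{equation}\label{ph1}
\E\big[1_{\Omega_N}X_1^*(\sigma)^{r/2}\big]\le CN^{r\kappa}\,\E(1+\|\bu_0\|_2)^r .
\end{equation}

\emph{Step 2. The convective term in a polynomially thin layer.} For $\sigma<t\le\tau_N$ we have $\eta=1$ and $Z=\|\bu\|_{W^1_q}$. We apply Lemma \ref{energy} with
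\[
\chi=\chi_*(\dd/\varepsilon),\qquad\varepsilon=\delta_0N^{-\kappa/2}.
\]
Then $B\le CN\varepsilon^{-3/2}\le CN^{1+3\kappa/4}\le CN^\kappa$. Since $\bu\cdot\nabla\dd$ vanishes on $\Gamma$, Poincar\'e's inequality in the layer $\{\dd<\varepsilon\}$ gives
\[
\|\bu\cdot\nabla\chi\|_q\le C\varepsilon^{-1}\|\bu\cdot\nabla\dd\|_{L_q(\{\dd<\varepsilon\})}\le CZ .
\]
Together with \eqref{loc} and \eqref{psi}, this yields
\begin{align*}
\|\by\cdot\nabla(\chi\psi)\|_q&\le\|\by\|_{2q}\|\nabla\psi\|_{2q}+\|\psi\|_\infty\big(\|\bu\cdot\nabla\chi\|_q+\|\ba\cdot\nabla\chi\|_q\big)\\
&\le CN(Z+N/\varepsilon).
\end{align*}
Moreover $\|\curl\by\|_q\le C(Z+h)$. The integrand of $I_\chi$ is supported in a set of area at most $C\varepsilon$. H\"older's inequality therefore gains the factor $\varepsilon^{1-2/q}=\varepsilon^{2/\kappa}\le1/N$, which cancels the size of the control:
\begin{equation}\label{key}
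|I_\chi|\le C\varepsilon^{2/\kappa}N(Z+h)(Z+N^{1+\kappa/2})\le Cf_N(Z^2+N^{2\kappa}).
\end{equation}

\emph{Step 3. The interval $[\sigma,\tau_N]$.} On this interval put
\[
X_2=X_1^*(\sigma)+Y+\|\bw\|_2^2 .
\]
Recall that $X_1^*(\sigma)\ge N^{2\kappa}$ and $\|\bw-\bu\|_2\le CN^\kappa$. It follows that $X_2(\sigma)\le CX_1^*(\sigma)$. By \eqref{Z}, it also follows that
\[
Z^2+\|\by\|_{H^1}^2+N^{2\kappa}\le CX_2^*,\qquad\sigma<t\le\tau_N .
\]
Add \eqref{dY}, where now $\eta'=0$, to \eqref{en}, and use \eqref{key}. We find that $X_2$ satisfies \eqref{gr} with $f=C(f_N+\Phi_a)$. Lemma \ref{gron}, \eqref{loc} and \eqref{ph1} give
\[
\E\Big[1_{\Omega_N}e^{-C_r\int_0^{\tau_N}\Phi_a\,dt}X_2^*(\tau_N)^{r/2}\Big]\le CN^{r\kappa}\,\E(1+\|\bu_0\|_2)^r .
\]
Since $\eta(t)\ge t/T$, we have $\|\by(t)\|_2^2+t^2\|\bu(t)\|_{W_q^1}^2\le CX_2^*(\tau_N)$ for all $t\le\tau_N$. Multiply the last estimate by $N^{-r\kappa-\epsilon}$, sum over $N=2^j$, and use \eqref{dyadic}. This proves \eqref{mainest}.
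\end{proof}

\section{Solution to the control problem}\label{sec4}

As in the proof of \cite[Theorem 4.1]{CC}, the datum $\bu_0$ is the same for all controls. We assume that the admissible set $\Ad$ is nonempty and has the following property.

\medskip
\noindent\textbf{(K)} Every sequence in $\Ad$ has a subsequence that converges weakly in $U$, almost surely, to an element of $\Ad$.
\medskip

Every compact subset of $L_2(\Omega;U)$ satisfies (K).

\begin{theorem}\label{main}
Assume \eqref{G} and {\rm(K)}.

{\rm(a)} If some control in $\Ad$ has finite cost, then $(\mathcal P)$ has a solution.

{\rm(b)} Let $\bu_0\in L_r(\Omega;H)$ for some $r>2$, and let
\[
\beta>\frac{r}{r-2}\cdot\frac{8p}{p-2}.
\]
There is a constant $C_*$, depending only on $r,\OO,T,\nu,\alpha,p,m,K$, with the following property. Suppose that either
\begin{equation}\label{c1}
\text{{\rm(H)} holds and}\quad\sup_{c\in\Ad}\E\Big[(1+\|c\|_U)^\beta\exp\Big(C_*\int_0^T\Phi_a\,dt\Big)\Big]<\infty,
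\end{equation}
or
\begin{equation}\label{c2}
\Phi_a=0\ \text{for all }c\in\Ad\quad\text{and}\quad\sup_{c\in\Ad}\E\exp(C_*\|c\|_U)<\infty .
\end{equation}
Then $J$ is bounded on $\Ad$ and $(\mathcal P)$ has a solution. Moreover, every minimizing sequence has a subsequence that converges in $L_2(\Omega\times\Gamma_T)$ to an optimal control, and whose states converge in $L_2(\Omega;C([0,T];L_2(\OO)))$ to the corresponding state.

In particular, if {\rm(H)} holds and $\OO$ is simply connected, these conclusions follow from $\sup_{c\in\Ad}\E\|c\|_U^\beta<\infty$.
\end{theorem}

\begin{proof}
(a) Let $c_n$ be a minimizing sequence. By (K), we may assume that $c_n\rightharpoonup c\in\Ad$ in $U$ almost surely. By Theorem \ref{wp}, a further subsequence satisfies $\by_n\to\by$ in $C([0,T];L_2)$ almost surely. The boundary term in \eqref{cost} is pathwise weakly lower semicontinuous. Fatou's lemma gives $J(c)\le\liminf J(c_n)=\inf_\Ad J<\infty$.

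(b) Take $C_*=3C_r/(r-2)$, where $C_r>0$ is the constant of Proposition \ref{hopf}, enlarged under (H) so as to serve in Theorem \ref{poly} as well. Define the weight
\[
w=(1+\|c\|_U)^{-r\kappa-\epsilon}e^{-C_r\int_0^T\Phi_a\,dt}\quad\text{under \eqref{c1}},\qquad w=e^{-C_r\|c\|_U}\quad\text{under \eqref{c2}} .
\]
Let $S=\sup_t\|\by(t)\|_2$. In both cases $\E(wS^r)$ is bounded on $\Ad$. For $2<s<r$, H\"older's inequality gives
\[
\E S^s\le\big(\E\,wS^r\big)^{s/r}\big(\E\,w^{-s/(r-s)}\big)^{1-s/r}.
\]
Since $\beta>2r\kappa/(r-2)$, we can choose $s>2$ and $\epsilon>0$ such that
\[
\frac{s(r\kappa+\epsilon)}{r-s}\le\beta,\qquad\frac{sC_r}{r-s}\le C_* .
\]
Then $\sup_\Ad\E S^s<\infty$. The controls are bounded in $L_\beta(\Omega;U)$, so $J$ is bounded on $\Ad$ and part (a) applies.

Along the subsequence found in (a), the variables $\sup_t\|\by_n-\by\|_2^2$ are uniformly integrable. Hence the states converge in $L_2(\Omega;C([0,T];L_2))$, and the tracking terms converge. Since $J(c_n)\to J(c)$, the boundary terms in \eqref{cost} converge too. They define an equivalent Hilbert norm on $L_2(\Omega\times\Gamma_T)^2$. In this space $c_n\rightharpoonup c$, by almost sure weak convergence and uniform integrability. The convergence is therefore strong.
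\end{proof}

\begin{remark}
Under the assumptions of \cite[Theorem 4.1]{CC}, condition (K) holds and all costs are finite by \cite[Remark 4.1]{CC}. So part (a) contains that theorem. Since $\int_0^T\Phi_a\,dt\le C\|c\|_U$, the moment bounds in \eqref{c1} and \eqref{c2} both follow from \eqref{old}, whatever the value of $C_0>0$. With $r=4$, as in \cite{CC}, any $\beta>16p/(p-2)$ is allowed.
\end{remark}

\begin{remark}
Assume (H), let $\OO$ be simply connected, and consider the controls
\[
c(t)=\Big(\int_0^t|\W_s|^{2k}\,ds\Big)\,\bar c(t),\qquad\bar c\in U\text{ deterministic},\quad\|\bar c\|_U\le R,
\]
for fixed $k\ge1$ and $R>0$. This set satisfies (K), because balls of $U$ are weakly sequentially compact, and it satisfies \eqref{c1} for every $\beta$. It is not compact in $L_2(\Omega;U)$, and it violates \eqref{old} for every $C_0>0$.
\end{remark}

We finally show that a flux through a hole does produce exponential growth. The example is a time-dependent version of the classical spiral flows of Hamel.

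\begin{theorem}\label{sharp}
Let $\OO=\{R_1<|\bx|<R_2\}$ with $R_1>0$ and $\alpha R_2<2$. Let $m=1$ and $\bG(t,\by)=g_0\Pi\by$ with $g_0\in\mathbb R$, so that {\rm(H)} holds. There are a smooth deterministic $\bu_0$, a constant $c_*>0$ and a control $c$ such that
\[
\E\Big[(1+\|c\|_U)^\beta\exp\Big(c_*\int_0^T\Phi_a\,dt\Big)\Big]<\infty\qquad\text{for all }\beta>0,
\]
but $\E\|\by(t)\|_2=\infty$ for $2T/3\le t\le T$. In particular $J(c)=\infty$. Thus Theorem \ref{main}{\rm(b)} fails for $\Ad=\{c\}$ if $C_*$ is replaced by $c_*$.
\end{theorem}

\begin{proof}
\emph{Step 1. Rotationally symmetric solutions.} Write $\rho=|\bx|$. Let $\phi\ge0$ be an adapted process with smooth paths and $\phi(0)=0$. The gradient field $\ba=-\phi(t)\bx/\rho^2$ is the Stokes lifting of the control $c=(\ba\cdot\bn,0)$, and $\Phi_a=2\pi\phi$. We look for $\bu$ in the form
\[
\bu=\mathcal E(t)\,\mu(t,\rho)\,\frac{\bx^\perp}{\rho^2},\qquad\mathcal E(t)=\exp(g_0\W_t-g_0^2t/2).
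\]
Then $\Pi\by=\bu$ and $\curl\by=\mathcal E\mu_\rho/\rho$. The field $(\curl\by)\bu^\perp$ is the gradient of a radial function. So \eqref{eq} holds provided that
\[
\mu_t=\nu\mu_{\rho\rho}+\frac{\phi-\nu}{\rho}\,\mu_\rho,\qquad\mu_\rho=\ell\mu\quad\text{at }\rho=R_1,R_2 .
\]
The boundary condition here is the homogeneous slip condition, with
\[
\ell(R_1)=2/R_1+\alpha,\qquad\ell(R_2)=2/R_2-\alpha .
\]
Both numbers are positive. Extend $\ell$ to a positive affine function on $[R_1,R_2]$, and take as initial value $\mu_0(\rho)=\exp\int_{R_1}^\rho\ell$.

\emph{Step 2. A lower bound.} The quotient $v=\mu/\mu_0$ solves
\[
v_t=\nu v_{\rho\rho}+\Big(2\nu\ell+\frac{\phi-\nu}\rho\Big)v_\rho+\Big(\nu(\ell'+\ell^2)+\frac{(\phi-\nu)\ell}\rho\Big)v,
\]
with Neumann boundary conditions and $v(0)=1$. The coefficient of $v$ is at least $c_0\Phi_a-C$ for some $c_0>0$. The comparison principle gives $v\ge\exp(c_0\int_0^t\Phi_a\,ds-Ct)$. Hence
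\begin{equation}\label{lower}
\|\by(t)\|_2\ge\|\bu(t)\|_2\ge C^{-1}\mathcal E(t)\exp\Big(c_0\int_0^t\Phi_a\,ds\Big).
\end{equation}

\emph{Step 3. Choice of the flux.} Let $\Xi=\W_{T/3}/\sqrt{T/3}$, a standard normal variable. Take a nonnegative $\phi_0\in C_c^\infty(T/3,2T/3)$ with $2\pi\int\phi_0\,dt=1$, and put $\phi=c_0^{-1}\Xi^2\phi_0$. This process is predictable, $\|c\|_U\le C\Xi^2$, and $\int_0^T\Phi_a\,dt=\Xi^2/c_0$. The stated moments are therefore finite with $c_*=c_0/4$. For $t\ge2T/3$, \eqref{lower} and the martingale property of $\mathcal E$ give
\[
\E\|\by(t)\|_2\ge C^{-1}\,\E\big[\mathcal E(T/3)\,e^{\Xi^2}\big]=\infty .\qedhere
\]
\end{proof}

\section{Conclusion and discussion}

Under (H), the only part of a Navier-slip control that can amplify the flow exponentially is its net flux through the holes of the domain. The rest of the control acts at most polynomially. As a result, the exponential moment of $\|c\|_U^2$ in \cite{CC} reduces to a polynomial moment of $\|c\|_U$ weighted by an exponential of $\int_0^T\Phi_a\,dt$, and this weight cannot be removed in general. Theorems \ref{poly} and \ref{sharp} also address the question in \cite[Remark 2.5]{CC2}. The state may fail to be integrable even when the control has moments of all orders. It is square integrable under (H) when the flux vanishes and the data have sufficiently many moments.

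Three limitations remain. Condition (K) still requires compactness with respect to the random parameter. The exponent $\beta$ has not been optimized. Finally, for noise that satisfies only \eqref{G}, we have proved the exponential bound of Proposition \ref{hopf}, and we do not know whether a polynomial bound holds.

\end{document}
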